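# Near-Optimal Private Continual Cardinality Estimation in Fully Dynamic Streams When the Best Factorization Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study counting distinct elements under item-level differential privacy in fully dynamic streams, with many insertions and deletions per time step. Known mechanisms fix their noise correlations in advance and have error $\tilde O(\sqrt k)$, where $k$ is the maximum flippancy of the stream. A factorization mechanism designed for the item histories that actually occur would have error $\gamma$, the factorization norm of the stream's time-by-item matrix. This can be exponentially smaller, but that factorization depends on private and future data.

We determine the cost of not knowing it. We give a polynomial-time online mechanism that is $(\varepsilon,\delta)$-private on all non-adaptively chosen streams and, without being told $k$ or $\gamma$, has error
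$$\tilde O\big(\min\{\sqrt k,\ \gamma^{2/3}k^{1/3}\}\big)$$
at all time steps with high probability. The notation hides factors polynomial in $1/\varepsilon$ and in the logarithms of the horizon, the universe size and $1/\delta$. The mechanism learns its noise correlations from the private stream as it arrives. We prove a lower bound that matches up to these factors for $\varepsilon\le1$, $\delta\le k^{-1/2}$, $\gamma\ge 2+\log k$ and universes of at least $\sqrt k$ items. Approximate privacy is essential: under zero-concentrated privacy, error $\Omega(\sqrt k)$ is necessary even when $\gamma\le1$.

## 1 Introduction

In the continual observation model [DNPR10, CSS11], a mechanism publishes a statistic after every update to a sensitive dataset. A basic example is $\mathsf{CountDistinct}$, the number of items currently present. When items can be both inserted and deleted, its worst-case error is polynomial in the horizon $T$. Research has therefore turned to the properties of a stream that permit smaller error.

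**Flippancy and Factorizations.** Jain et al. [JKRSS23] introduced the *maximum flippancy* $k$, the largest number of times that one item switches between absent and present. They obtained error $\tilde O(\sqrt k)$ and showed that no bound in terms of $k$ alone is substantially better.

Andersson, Jain and Sivakumar [AJS26] turned this into a design method. One describes a set of *sensitivity vectors*, the changes that one item can make to the difference stream, and calibrates a factorization of the counting matrix to that set. For the set allowed by flippancy $k$, they obtain error $(\ln T/\pi+1.067)\sqrt k$.

**The Stream's Own Sensitivity Set.** A set chosen in advance must allow each item to flip in its own unrelated way. In many streams, however, flips have common causes. Suppose that each customer is active whenever a fluctuating price is below a personal threshold. The flippancy can be as large as $T$. Yet a factorization calibrated to the $n$ histories that actually occur has error $O(\log n)$.

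If the prices and thresholds are hidden, we cannot use that factorization. It depends on the future, and noise shaped by it can expose the histories from which it was computed.

> *How much of the advantage of the best factorization for a stream can be obtained by an online mechanism that is private for all streams?*

We answer this question up to polylogarithmic factors. If the best factorization has error $\gamma$, the answer is $\min\{\sqrt k,\gamma^{2/3}k^{1/3}\}$, in the parameter range stated below. In the pricing example the optimal error is $\tilde\Theta(k^{1/3})$.

## 2 Our Results

We represent a stream over $n$ items by its *history matrix* $X\in\{0,1\}^{T\times n}$, where $X[t,v]=1$ if item $v$ is present at time $t$. Row $t$ arrives at time $t$, and the mechanism must then estimate its sum. Streams are fixed before the mechanism runs. Two streams are *neighbors* if one is obtained from the other by zeroing a column. This is the model of [AJS26].

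The flippancy of item $v$ is $\sum_t|X[t,v]-X[t-1,v]|$, with $X[0,v]=0$, and $k(X)$ is the maximum over items. The factorization norm is
$$\gamma_2(X)=\min_{X=LR}\|L\|_{2\to\infty}\|R\|_{1\to2},$$
the largest row norm of $L$ times the largest column norm of $R$. It is the root maximum squared error (MaxSE) of the best $\frac12$-zCDP factorization mechanism that is told the set of histories in advance. We write $X_{>k_0}$ for the columns of flippancy above $k_0$. An empty matrix has $\gamma_2=0$.

**Theorem 2.1 (Upper bound).** *Let $\varepsilon,\delta,\beta\in(0,1]$ and $\Lambda=\varepsilon^{-1}\log(nT/(\delta\beta))$. There is an $(\varepsilon,\delta)$-DP online mechanism for $\mathsf{CountDistinct}$, using $\mathrm{poly}(n,T,\Lambda)$ operations on real numbers, with the following guarantee. On every stream $X$, with probability at least $1-\beta$, its error at all time steps is at most*
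$$\Lambda^{O(1)}\Big(1+\min_{k_0\ge0}\big\{\sqrt{k_0}+\gamma_2(X_{>k_0})^{2/3}\,k(X)^{1/3}\big\}\Big).$$

The choices $k_0=k(X)$ and $k_0=0$ give the bound in the abstract. Intermediate choices show that only the frequently flipping items need to be structured. Clipping the outputs to $[0,n]$ and taking $\beta=n^{-2}$ gives the same bound for MaxSE.

**Theorem 2.2 (Lower bound).** *Let $10^5\le k\le T$, $n\ge\sqrt k$, $\gamma\ge2+\log k$ and $\delta\le k^{-1/2}$. For every $(1,\delta)$-DP mechanism, even an offline one, there is a stream with $k(X)\le k$ and $\gamma_2(X)\le\gamma$ on which the expected absolute error at some time step is*
$$\Omega\Big(\min\big\{\sqrt k,\ (\gamma/\log k)^{2/3}k^{1/3}\big\}\Big).$$
*The error at that step is also this large with probability at least $1/200$.*

Up to logarithmic factors, then, the $\sqrt k$ bound can be improved exactly when $\gamma<k^{1/4}$.

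**Proposition 2.3.** *Let $k\le T$ and suppose that $N=\lfloor\sqrt{k/(8\rho)}\rfloor$ satisfies $1\le N\le n$. Every $\rho$-zCDP mechanism has expected absolute error above $N/8$ at some step of some stream with $k(X)\le k$ and $\gamma_2(X)\le1$.*

In particular, no fixed Gaussian factorization achieves Theorem 2.1.

| Information given in advance | Privacy | Error | Reference |
|---|---|---|---|
| The set of histories | zCDP on that set | $\gamma$ | Factorization mechanism |
| A bound $k$, or nothing | zCDP | $\tilde O(\sqrt k)$ | [AJS26], [JKRSS23] |
| Bounds $k$ and $\gamma$ | zCDP | $\Omega(\sqrt k)$ | Proposition 2.3 |
| **Nothing** | $(\varepsilon,\delta)$-DP | $\tilde\Theta(\min\{\sqrt k,\gamma^{2/3}k^{1/3}\})$ | **Theorems 2.1 and 2.2** |

**Hidden Geometry.** Suppose that each item has a hidden position in $\mathbb R^d$, and the items present at time $t$ are those in a hidden axis-parallel box. Then $\gamma_2(X)\le O(\log n)^d$ by Fact 5.2. For constant $d$ the error is $\tilde O(k^{1/3})$, although the mechanism is told nothing about the geometry. The proof of Theorem 2.2 with a single group shows that this is optimal already for thresholds on a line.

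**Degree Counts.** In a fully dynamic graph stream, the degree of a node counts the distinct edges present at it. Running our mechanism at every node with parameters $(\varepsilon/2,\delta/2)$ gives item-level edge privacy for all graph streams. Each node then has the error of Theorem 2.1 for the histories of its own edges.

We have not optimized the polylogarithmic factors, and our mechanism stores the stream. Optimality is over the class of streams with given $k$ and $\gamma$, and is not claimed for each individual stream.

## 3 Technical Overview

### 3.1 Overview of Framework

A binary tree reduces the problem to releasing the row sums of a matrix $Q$ whose columns have $\ell_1$ norm at most $k$. We do this with a sequence of *stages*. A stage with target error $\alpha$ counts most of its items and passes the others to the next stage.

Let $q_t$ be row $t$ of $Q$ and let $m_t=\|q_t\|_1$. A row with $m_t<\alpha$ can be answered by zero, so it should have little influence on the noise. The stage therefore works with the *feature matrix* $Z$ whose rows are $\sqrt{m_t/\alpha^3}\,q_t$. If $Q$ has $N$ nonzero columns, then $\sum_tm_t\le Nk$, and the nuclear norm of $Z$ satisfies
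$$\|Z\|_*\le N\cdot\gamma_2(Q)\sqrt{k/\alpha^3}.$$

Each item receives a *score* that measures how poorly the other columns of $Z$ explain its column. The scores sum to $\tilde O(\|Z\|_*)$, and the stage can hide any item whose score is small. Once $\alpha^3$ exceeds $\gamma^2k$ by a polylogarithmic factor, each stage keeps at least half of its items. This is the source of the exponents in Theorem 2.1.

### 3.2 Techniques Used in Proofs

**Removing Items Stably (Section 7).** Removing a high-score item raises the scores of others, so one item could trigger a large cascade. We instead mark items at random and fade them out gradually. The influence of an item $u$ on the marking of $v$ is comparable to the rise in $u$'s score when $v$ is marked. Since $u$'s score stays small, its total influence is small, however long the cascade.

**Learning the Noise (Section 8).** The stage perturbs the weight with which each item is counted. The perturbation is the estimation error of a simulated ridge regression on $Z$, summed over logarithmically many ridge parameters. We draw a fresh perturbation for each dyadic interval, which hides the time at which an item leaves.

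This gives an observer about $T$ samples from data-dependent distributions, and so could reveal the data through the covariance. We show that deleting one item changes the *entire* noise sequence, on the rows that matter, by only $\tilde O(\alpha)$ in $\ell_2$ norm. Independent noise then hides this change. The proof uses two telescoping sums of matrix inverses, which remain monotone both when rows arrive and when items leave.

## 4 Related Work

**Cardinality Estimation under Continual Observation.** The closest works are [JKRSS23] and [AJS26]. We use their model, the truncation of item contributions, and the observation of [JKRSS23] that an item changes at most $k$ nodes in each level of a binary tree. Their noise correlations do not adapt to the histories in the stream. Aamand, Chen and Silwal [ACS26] avoid polynomial additive error by allowing multiplicative error, whereas our error is purely additive.

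**Factorization Mechanisms.** For public linear queries, $\gamma_2$ governs the error of factorization mechanisms [LMHMR15] and characterizes the optimal error on large datasets up to logarithmic factors [NTZ13, ENU20]. Nikolov, Tang and Ullman [NTU26] compute nearly optimal factorizations when public query rows arrive online. In our problem the rows are themselves private. Theorem 2.2 shows that this changes the loss from polylogarithmic to polynomial.

**Unknown Covariance in the Batch Model.** Adding covariance-shaped noise without releasing the covariance is an idea of Brown et al. [BGSUZ21], made efficient in [BHS23, KDH23]. Those estimators need at least as many samples as dimensions. Noise shaped by the square root of a covariance appears in [ALNP24, DJYZZ24]. Dagan et al. [DJYZZ24] and Gaucher et al. [GLSUZ26] study the cost of not knowing the covariance in Euclidean mean estimation.

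These works concern a single release from independent samples. We handle arbitrary streams online, bound the error at every step, and depend only logarithmically on the dimension $T$.

**Earlier Techniques.** Iterative removal of high-leverage points goes back to Dunagan and Vempala [DV04]. Charging privacy loss only to the events that occur follows Gupta et al. [GLMRT10] and the sparse vector technique. Our stability guarantee for marking is of the type defined by Aden-Ali et al. [ASSSU26] for graph projections, and like them we condition on the coins of the differing individual. Suppressing small noisy counts follows Korolova et al. [KKMN09].

Our lower bound uses the fingerprinting method [BUV14, DSSUV15]. Its two extreme cases correspond to the codes of Boneh and Shaw [BS98] and Tardos [Tar08], and we interpolate between them. Proposition 2.3 applies the information bound of Bun and Steinke [BS16].

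## 5 Preliminaries

We write $[T]=\{1,\dots,T\}$ and take $\log$ in base two. Assume that $n,T\ge2$ and, by padding, that $T$ is a power of two. Put $h=1+\log T$. Each time step lies in exactly $h$ dyadic intervals. Each prefix is a disjoint union of at most $h$ of them, and each interval of at most $2h$. Standard basis vectors are written $\mathbf e_i$.

We write $P\approx_{\varepsilon,\delta}P'$ if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and symmetrically. A mechanism is $(\varepsilon,\delta)$-DP if this holds for its whole output sequence on neighboring streams. It is $\rho$-zCDP if the Rényi divergence of each order $a>1$ between these output distributions is at most $\rho a$.

**Fact 5.1** (see [DR14]). *The parameters $(\varepsilon,\delta)$ add under adaptive composition. For $\varepsilon,\delta\in(0,1)$, a standard Gaussian vector is $(\varepsilon,\delta)$-indistinguishable from its shift by any vector of norm at most $\varepsilon/\sqrt{2\ln(2/\delta)}$.*

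**Fact 5.2.** *The norm $\gamma_2$ does not increase when rows or columns are deleted, repeated or zeroed. It is submultiplicative under entrywise products. A matrix with $T$ rows whose columns are indicators of intervals has $\gamma_2\le2h$, as does its transpose.*

The second claim follows by tensoring factorizations, and the third from dyadic decomposition.

**Fact 5.3.** *Let $G\succ0$.*

1. *If $0\preceq P\prec G$, then $(G-P)^{-1}\succeq G^{-1}+G^{-1}PG^{-1}$.*
2. *The inverse of a principal submatrix of $G$, padded with zeros, is $\preceq G^{-1}$. If only index $t$ is deleted, the difference equals $G^{-1}\mathbf e_t\mathbf e_t^\top G^{-1}/G^{-1}[t,t]$.*

These follow from the Neumann series and block inversion. Finally, by Gaussian concentration, a centered Gaussian vector with expected squared norm at most $s^2$ has norm at most $s(1+\sqrt{2\ln(1/\delta)})$ with probability at least $1-\delta$.

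## 6 A Reduction to Stages

A *stage* reads a matrix $Q\in\{-1,0,1\}^{T\times n}$ row by row. Each column has $\ell_1$ norm at most the stage's *budget*. The stage may *mark* items. Let $t_v$ be the step in which $v$ is marked, with $t_v=T$ if it never is. At time $t$ the stage estimates
$$c_t=\sum_{v\in S_t}Q[t,v],\qquad\text{where } S_t=\{v:t_v\ge t\}.$$
An item is thus still counted in the step in which it is marked. Each item has its own independent random *coins*, some values of which are designated *typical*.

**Theorem 6.1.** *Let $\varepsilon_0,\delta_0\in(0,1/3]$. There are numbers $\tau\in(0,1)$ and $p,\Theta\ge1$, with $1/\tau,p,\Theta\le(\varepsilon_0^{-1}\log(nT/\delta_0))^{O(1)}$, such that for every $\alpha\ge1$ there are a* plain *stage with budget $\alpha^2$ and a* learning *stage with budget $\tau^3\alpha^3$ satisfying the following. In each, all coins are typical with probability at least $1-\delta_0$.*

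1. *Fix typical coins for an item $u$. The outputs and the times $(t_v)_{v\ne u}$ are jointly $(3\varepsilon_0,9\delta_0)$-indistinguishable between $Q$ and $Q$ with column $u$ zeroed. In the latter case their law does not depend on the coins of $u$.*
2. *With probability at least $1-\delta_0$, every output is within $2\Theta\alpha$ of $c_t$, and equals zero whenever $c_t=0$.*
3. *The plain stage marks no item. Suppose that all coins are typical and $Q$ has at most $N$ nonzero columns, each of $\ell_1$ norm at most $k$. Then the learning stage marks at most $(2p/\tau)\,N\gamma_2(Q)\sqrt{k/\alpha^3}$ items.*

*Both stages use $\mathrm{poly}(n,T,1/\tau)$ operations.*

We prove this in Sections 7 and 8. First we derive the main theorem from it.

*Proof of Theorem 2.1.* Put
$$\ell=\lfloor\log n\rfloor+1,\quad N_0=h^2(\ell+1),\quad \varepsilon_0=\frac{\varepsilon}{3N_0},\quad \delta_0=\frac{\min\{\delta,\beta\}}{10N_0}.$$

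**The mechanism.** For $0\le i<h$, let row $t$ of $X^{(i)}$ be $X[t,\cdot]-X[t-2^i,\cdot]$ if $2^i$ divides $t$, and zero otherwise. The count at time $t$ is a sum of row sums, at most one from each $X^{(i)}$, all available by time $t$. The $\ell_1$ norm of a column of $X^{(i)}$ is at most the flippancy of its item.

For each $i$ we run a sequence of stages. For $\alpha=1,2,4,\dots,T$ in order, the sequence contains one plain stage followed by $\ell$ learning stages. There are $N_0$ stages in total.

Item $v$ enters the $j$-th stage of the sequence at time $\mathrm{in}_j(v)$, where $\mathrm{in}_1(v)=1$ and the value $T+1$ means never. Let $\mathrm{end}_j(v)$ be the largest $t\le T$ for which $\sum_{\mathrm{in}_j(v)\le s\le t}|X^{(i)}[s,v]|$ is within that stage's budget. Column $v$ of the stage's input equals column $v$ of $X^{(i)}$ on $[\mathrm{in}_j(v),\mathrm{end}_j(v)]$ and is zero elsewhere. With $t_v$ the marking time in stage $j$, set
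$$\mathrm{in}_{j+1}(v)=\max\big\{\mathrm{in}_j(v),\ 1+\min\{\mathrm{end}_j(v),t_v\}\big\}.$$

This can be done online by processing the stages in order at each step. Stage $j$ counts item $v$ exactly when $\mathrm{in}_j(v)\le t<\mathrm{in}_{j+1}(v)$. No item leaves the plain stage with $\alpha=T$. Hence the values $c_t$ of the stages add up to the row sum of $X^{(i)}$, which we estimate by the sum of their outputs.

**Privacy.** Let the two streams differ in item $u$, and fix typical coins for $u$ in all stages. The marking times of the other items in earlier stages determine those items' columns in the next stage, identically in both runs. For the analysis, also reveal the exact marking test at which each other item was marked; the proof of Theorem 6.1(1) covers this finer record. Together with $u$'s coins, it determines $u$'s column, which respects the budget.

Adaptive composition gives $(3N_0\varepsilon_0,9N_0\delta_0)$-indistinguishability. Atypical coins add at most $N_0\delta_0$ to the second parameter. The mechanism is therefore $(\varepsilon,\delta)$-DP.

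**Accuracy.** With probability at least $1-2N_0\delta_0\ge1-\beta$, all coins are typical and Theorem 6.1(2) holds in every stage. Fix $k_0$, and write $\gamma=\gamma_2(X_{>k_0})$ and $k=k(X)$. Let $\alpha^*$ be the least power of two that is at least
$$\max\big\{1,\ \sqrt{k_0},\ (16hp/\tau)\,\gamma^{2/3}k^{1/3}\big\}.$$

We claim that no item enters a stage with $\alpha>\alpha^*$. This is immediate if $\alpha^*\ge T$. Otherwise, only items of flippancy above $k_0$ leave the plain stage with parameter $\alpha^*$. If such items exist, then $\gamma\ge1$, so the following $\ell$ learning stages have budget at least $k$. Items leave those stages only by being marked.

The input $Q$ of each such stage is obtained from differences of rows of $X_{>k_0}$ by restricting each column to an interval. By Fact 5.2, $\gamma_2(Q)\le4h\gamma$. If $N$ items enter the stage, Theorem 6.1(3) shows that at most
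$$(8hp/\tau)\,N\gamma\sqrt{k/(\alpha^*)^3}\le N/2$$
leave it. Since $2^\ell>n$, the claim follows.

All stages with $\alpha>\alpha^*$ therefore output zero. The total error is at most $2N_0\Theta\alpha^*$, as required. ∎

## 7 Removing Items Stably

We now begin the construction of the learning stage. Let $q_t$ be row $t$ of $Q$, let $m_t=\|q_t\|_1$, and let $\omega_t=\sqrt{m_t/\alpha^3}$. The feature matrix $Z$ has rows $\omega_tq_t$ and columns $z_v$. It satisfies $\|Z\|_F^2\le B:=n^2T$.

Let $\mathcal M=\{1,4,\dots,4^{p-1}\}$, where $p$ is least such that $4^{p-1}\ge B$. Sums over $\mu$ range over $\mathcal M$, and we note that $\sum_\mu\mu^{-1/2}\le2$. Set
$$r=\lceil\log(2B/\tau)\rceil,\qquad H=\lceil2Br/\tau\rceil,\qquad K=2.5\ln(2nTH/\delta_0),$$
where $\tau$ is the largest power of $1/2$ for which
$$K^2\tau\,(800r+4p^2)\le\Big(\frac{\varepsilon_0}{8\ln(e/\delta_0)}\Big)^2.\tag{1}$$
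Both $K$ and $r$ are $O(\log(nT/(\tau\delta_0)))$, so $1/\tau$ obeys the bound in Theorem 6.1. Also $\tau\le1/40$ and $r\ge5$.

**Algorithm 1 (Marking).** Each item starts unmarked, with weight $\pi_v=1$. Let $\Pi=\mathrm{diag}(\pi_v)$. Step $t$ consists of $H$ *ticks*. In its $j$-th tick, do the following.

1. **Load.** Set $\Omega=\mathrm{diag}(1,\dots,1,j/H,0,\dots,0)$, with $j/H$ in position $t$. Before the first tick, $\Omega=0$.
2. **Test.** With $Y=\Omega^{1/2}Z\Pi^{1/2}$, compute
$$C_\mu=Y^\top(\mu I+YY^\top)^{-1}Y=I-\mu(\mu I+Y^\top Y)^{-1},\qquad s_v=\sum_\mu\sqrt\mu\,C_\mu[v,v].$$
Each unmarked $v$ uses a fresh standard logistic coin $\eta$, and is marked if $\eta<K\ln\frac{1+s_v/\tau}{3}$.
3. **Fade.** Halve $\pi_v$ for every item marked so far.

We call $s_v$ the *score* of $v$. An item's $TH$ coins are *typical* if all have absolute value at most $0.4K$. All coins are typical except with probability $2nTHe^{-0.4K}=\delta_0$. Since $\ln\frac23<-0.4$ and $\ln\frac53>0.4$, an item with typical coins is never marked at score at most $\tau$, and is always marked at score at least $4\tau$.

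The main result of this section is the following.

**Theorem 7.1.** *Suppose that column $u$ of $Q$ has $\ell_1$ norm at most $\tau^3\alpha^3$, and fix typical coins for $u$. The outcomes of all tests of the other items are $(\varepsilon_0,\delta_0)$-indistinguishable between $Q$ and the matrix $Q'$ obtained by deleting column $u$.*

A zero column affects neither the other scores nor the noise of Section 8. We may therefore treat zeroing a column as deleting it.

### 7.1 Properties of the Scores

Define $W_\mu=\Omega^{1/2}(\mu I+YY^\top)^{-1}\Omega^{1/2}$. Then $0\preceq W_\mu\preceq I/\mu$ and $C_\mu[u,v]=\sqrt{\pi_u\pi_v}\,z_u^\top W_\mu z_v$.

**Lemma 7.2.** *The following hold for any matrix $Z$ with $\|Z\|_F^2\le B$ and any sequence of marks.*

1. *$W_\mu$ is nondecreasing in $\Omega$. One load raises each score by at most $\tau/r$.*
2. *If $M$ is the set newly marked in a tick, the fade changes $W_\mu$ to a matrix $W_\mu^+$ with*
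$$W_\mu+\tfrac12\sum_{v\in M}W_\mu z_vz_v^\top W_\mu\preceq W_\mu^+\preceq2W_\mu.$$

*Proof.* For $\Omega\succ0$ we have $W_\mu=(\mu\Omega^{-1}+Z\Pi Z^\top)^{-1}$. This gives monotonicity, which extends to singular $\Omega$ by continuity. A load changes $Y^\top Y$ by at most $B/H$ in operator norm, and hence $C_\mu$ by at most $B/(H\mu)$. So a score changes by at most $2B/H\le\tau/r$.

A fade changes $G=\mu I+YY^\top$ to a matrix $G^+$ with $G/2\preceq G^+\preceq G-\frac12\sum_{v\in M}\Omega^{1/2}z_vz_v^\top\Omega^{1/2}$. Now apply Fact 5.3(1). ∎

Let $Z_{(t)}$ be the submatrix of $Z$ with rows $[t]$ and columns $S_t$. Define
$$U_{\mu,t}=(\mu I+Z_{(t)}Z_{(t)}^\top)^{-1},\qquad V_{\mu,t}=(\mu I+Z_{(t)}^\top Z_{(t)})^{-1}.$$
We pad vectors and matrices with zeros when their dimensions differ.

**Lemma 7.3.** *Suppose that $u$ has typical coins. Whatever the marks of the other items are, the following hold.*

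1. *At every test, $s_u\le10\tau$.*
2. *The sum of $s_u$ over all tests from the one that marks $u$ onward is at most $(10r+2)\tau$.*
3. *For $t<t_u$, we have $\sum_\mu\sqrt\mu\,z_u^\top U_{\mu,t}z_u\le8\tau$.*

*Proof.* The score starts at zero. If $u$ survives a test, then $s_u<4\tau$. By Lemma 7.2 its score is at most $8\tau$ after the fade, and at most $9\tau$ at the next test.

Once $u$ is marked, a fade halves $\pi_u$ and at most doubles $W_\mu$, so only loads can raise $s_u$. Hence $s_u\le10\tau$ for the first $r$ tests, counting the one that marks $u$. After $j\ge r$ fades, $s_u\le2\cdot2^{-j}B\le2^{r-j}\tau$. This proves the first two claims.

At the last test of step $t$, every item outside $S_t$ has weight at most $2^{-H}\le1/B$. On the first $t$ coordinates we therefore have
$$\mu I+YY^\top\preceq(\mu+1)I+Z_{(t)}Z_{(t)}^\top\preceq2\big(\mu I+Z_{(t)}Z_{(t)}^\top\big).$$
Thus $U_{\mu,t}\preceq2W_\mu$. Since $u$ survives this test, the third claim follows. ∎

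*Proof of Theorem 6.1(3).* Consider the potential
$$\Phi(\Pi)=\sum_\mu\sqrt\mu\,\ln\det(I+Z\Pi Z^\top/\mu)\ge0.$$
Since $\ln(1+y^2)\le y$ for $y\ge0$, initially $\Phi\le p\|Z\|_*$.

The function $\Phi$ is concave and nondecreasing in the weights. For an item of weight one, Lemma 7.2(1) gives
$$\frac{\partial\Phi}{\partial\pi_v}=\sum_\mu\sqrt\mu\,z_v^\top(\mu I+Z\Pi Z^\top)^{-1}z_v\ge s_v.$$
A fade thus lowers $\Phi$ by at least $\tau/2$ for each newly marked item. At most $2p\|Z\|_*/\tau$ items are marked.

Finally, take an optimal factorization $LR$ of the nonzero columns of $Q$. Since $\sum_tm_t\le Nk$,
$$\|Z\|_*\le\|\mathrm{diag}(\omega)L\|_F\|R\|_F\le\gamma_2(Q)\sqrt{N\textstyle\sum_t\omega_t^2}\le N\gamma_2(Q)\sqrt{k/\alpha^3}.\qquad∎$$

### 7.2 Privacy of the Marks

The next lemma lets us pay only for tests that result in a mark.

**Lemma 7.4.** *Let $P$ and $P'$ be the laws of two processes that generate a bounded number of bits. Suppose that, given the previous bits, the log-odds that bit $i$ equals one are finite and are larger by $\lambda_i\in\mathbb R$ under $P'$. Suppose also that every sequence $b$ satisfies*
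$$\sum_{i:\,b_i=1}\lambda_i^2\le\rho:=\Big(\frac{\varepsilon_0}{8\ln(e/\delta_0)}\Big)^2.$$
*Then $P\approx_{\varepsilon_0,\delta_0}P'$.*

*Proof.* Let $a_0=\ln(e/\delta_0)/\varepsilon_0$ and $a\in\{-a_0,a_0+1\}$. Any bit can equal one, so every $\lambda=\lambda_i$ satisfies $|\lambda|\le\sqrt\rho$, and hence $|a\lambda|\le1/4$.

Put $y=a(e^\lambda-1)$. Then $|y-a\lambda|\le a^2\lambda^2$ and $|y|\le\frac54|a\lambda|$, so
$$\ln(1+y)\ge y-y^2\ge a\lambda-3a^2\lambda^2.$$

Let $q$ be the conditional probability under $P$ that the bit is one. The bit's likelihood ratio is $R_i=e^{\lambda b_i}/(1+q(e^\lambda-1))$. Conditionally on the previous bits,
$$\mathbb E_P\big[R_i^a\,e^{-3a^2\lambda^2b_i}\big]\le\frac{1+aq(e^\lambda-1)}{(1+q(e^\lambda-1))^a}\le1,$$
by Bernoulli's inequality. Multiplying over the bits gives $\mathbb E_P[(P'/P)^a]\le e^{3a^2\rho}\le e$. By Markov's inequality, both $P'[P'/P>e^{\varepsilon_0}]$ and $P[P/P'>e^{\varepsilon_0}]$ are at most $e^{1-a_0\varepsilon_0}=\delta_0$. ∎

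Deleting $u$ removes a column of $Z$ and also changes the row weights. We separate the two effects. Let $x$ be column $u$ of $Q$, and use primes for quantities computed from $Q'$. Let $Z^\circ$ be $Z$ with column $u$ deleted, and put $D=Z^\circ-Z'$.

Row $t$ of $D$ is $\alpha^{-3/2}\big(\sqrt{m'_t+|x_t|}-\sqrt{m'_t}\big)q'_t$, and $\|q'_t\|_2^2\le m'_t$. Therefore
$$\|D\|_F^2\le\frac{\|x\|_2^2}{4\alpha^3}\le\frac{\tau^3}{4}.\tag{2}$$

*Proof of Theorem 7.1.* List the tests of the other items tick by tick, and fix any sequence of outcomes. Together with $u$'s coins, it determines all weights in both runs. Let $s_v,s_v^\circ,s_v'$ be the scores computed with these weights from $Z,Z^\circ,Z'$. At a test of $v$, the log-odds differ by $\lambda^{(1)}+\lambda^{(2)}$, where
$$\lambda^{(1)}=K\ln\frac{\tau+s_v^\circ}{\tau+s_v},\qquad\lambda^{(2)}=K\ln\frac{\tau+s'_v}{\tau+s_v^\circ}.$$
Write $\sum^*$ for a sum over the tests at which an item $v\ne u$ becomes marked.

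**Deleting the column.** By the Sherman–Morrison formula,
$$d_v:=s_v^\circ-s_v=\sum_\mu\sqrt\mu\,\frac{C_\mu[u,v]^2}{1-C_\mu[u,u]}.$$
We have $C_\mu[u,u]\le s_u\le10\tau\le\frac12$ and $C_\mu[u,v]^2\le C_\mu[u,u]C_\mu[v,v]$. Hence $d_v\le20\tau s_v$, and
$$0\le\lambda^{(1)}\le K\min\{20\tau,\ d_v/\tau\}.$$

Consider the ticks before the one that marks $u$. During them $s_u$ never decreases, and it is at most $8\tau$ after each fade. By Lemma 7.2(2), a fade raises it by at least
$$\tfrac12\sum_{v\in M}\sum_\mu\sqrt\mu\,C_\mu[u,v]^2\ge\tfrac14\sum_{v\in M}d_v.$$
These ticks therefore contribute at most $32\tau$ to $\sum^*d_v$.

At any remaining tick, $C_\mu^2\preceq C_\mu$ gives $\sum_{v\ne u}C_\mu[u,v]^2\le C_\mu[u,u](1-C_\mu[u,u])$, so $\sum_{v\ne u}d_v\le s_u$. By Lemma 7.3(2), $\sum^*d_v\le(10r+34)\tau\le20r\tau$. Consequently
$$\textstyle\sum^*(\lambda^{(1)})^2\le400K^2r\tau.$$

**Changing the row weights.** Keep the marks fixed, and use the feature matrix $Z'+\chi D$ for $\chi\in[0,1]$. Dots denote derivatives in $\chi$. For an item with $\pi_v=1$, differentiating $C_\mu=I-\mu(\mu I+Y^\top Y)^{-1}$ gives
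$$\dot C_\mu[v,v]=2\big\langle\mu(\mu I+Y^\top Y)^{-1}\mathbf e_v,\ \Pi^{1/2}D^\top W_\mu z_v\big\rangle.$$
The first vector has norm at most one, so $|\dot C_\mu[v,v]|\le2\|D^\top W_\mu z_v\|$.

By Lemma 7.2, $W_\mu$ only increases during the run, and it stays below $I/\mu$. Telescoping Lemma 7.2(2) gives $\sum^*W_\mu z_vz_v^\top W_\mu\preceq2I/\mu$. Thus
$$\textstyle\sum^*\big(\sqrt\mu\,\dot C_\mu[v,v]\big)^2\le8\|D\|_F^2.$$
Summing over $\mu$ and integrating over $\chi$, the triangle inequality gives $\sum^*(s'_v-s_v^\circ)^2\le8p^2\|D\|_F^2$. Since $|\lambda^{(2)}|\le K|s'_v-s^\circ_v|/\tau$, inequality (2) yields
$$\textstyle\sum^*(\lambda^{(2)})^2\le2K^2p^2\tau.$$

Altogether $\sum^*(\lambda^{(1)}+\lambda^{(2)})^2\le K^2\tau(800r+4p^2)$. By (1), Lemma 7.4 applies. ∎

## 8 Learning the Noise from the Stream

Set
$$\kappa=\frac{\sqrt{2\ln(2/\delta_0)}}{\varepsilon_0},\quad\Gamma=2\kappa\sqrt h,\quad\sigma=3\Gamma\kappa^2\sqrt{hp}\;\alpha,\quad\Theta=2+\frac{2\sigma}{\alpha}\sqrt{\ln(2T/\delta_0)}.$$

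**Algorithm 2 (Output).** For each dyadic interval $J$ and each $\mu\in\mathcal M$, draw independent vectors $\theta^{J,\mu}\sim\mathcal N(0,I_n)$ and $\zeta^{J,\mu}\sim\mathcal N(0,\mu I_T)$. At time $t$, restrict them to $S_t$ and $[t]$ respectively, and compute
$$g_t^{J,\mu}=V_{\mu,t}\big(\mu\theta^{J,\mu}-Z_{(t)}^\top\zeta^{J,\mu}\big),\qquad\nu_t=\sum_{J\ni t}\sum_\mu\mu^{-1/4}\langle q_t,g_t^{J,\mu}\rangle.$$
Let $a_t=c_t+\Gamma\nu_t+\sigma\xi_t$, with a fresh $\xi_t\sim\mathcal N(0,1)$. Output $a_t$ if $|a_t|>\Theta\alpha$, and zero otherwise.

The learning stage runs Algorithms 1 and 2. The plain stage marks nothing and runs Algorithm 2 with $\nu=0$.

The marks do not depend on the Gaussian variables. Throughout this section we condition on the test outcomes of all items other than $u$, and on typical coins for $u$. This fixes all the sets $S_t$. Let $\mathcal H=\{t:m'_t\ge\alpha\}$ be the set of *heavy* rows. Privacy rests on two lemmas.

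**Lemma 8.1 (The noise hides the count).** *We have $c+\Gamma\nu+\sigma\xi\approx_{\varepsilon_0,\delta_0}c'+\Gamma\nu+\sigma\xi$.*

**Lemma 8.2 (The noise has low sensitivity).** *If $\nu$ and $\nu'$ are computed from the same Gaussian variables, then $\mathbb E\sum_{t\in\mathcal H}(\nu_t-\nu'_t)^2\le8hp\alpha^2$.*

### 8.1 Properties of the Noise

Fix $\mu$ and one pair $(\theta,\zeta)$, and drop these indices. Write $\phi_t=\langle q_t,g_t\rangle$. Direct calculation gives
$$\mathrm{Cov}(g_t)=\mu V_t\preceq I,\qquad Z_{(t)}g_t+\zeta=\mu U_t(Z_{(t)}\theta+\zeta).\tag{3}$$
The second vector has covariance $\mu^2U_t\preceq\mu I$.

Let $q$ be the restriction of $q_t$ to $S_t$. If $q=0$, then $\phi_t=0$. Otherwise, since $Z_{(t)}^\top Z_{(t)}\succeq\omega_t^2qq^\top$ and $\|q\|^2\le m_t$,
$$\mathrm{Var}(\mu^{-1/4}\phi_t)\le\frac{\sqrt\mu\,\|q\|^2}{\mu+\omega_t^2\|q\|^2}\le\frac{\|q\|}{2\omega_t}\le\frac{\alpha^{3/2}}2.\tag{4}$$
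This bound holds for any marks.

**Lemma 8.3.** *Take any matrix $Z$ and any sets $S_1\supseteq S_2\supseteq\cdots$. Put $b_t=\mu U_t\mathbf e_t$ and $w_t=V_tZ_{(t)}^\top\mathbf e_t$. For every $t^*$,*
$$\sum_{t\le t^*}b_tb_t^\top\preceq\mu U_{t^*}\preceq I,\qquad\sum_{t\le t^*}w_tw_t^\top\preceq I/\mu.$$

*Proof.* Delete index $t$ from $\mu I+Z_{(t)}Z_{(t)}^\top$. Because $S_t\subseteq S_{t-1}$, the result is $\preceq\mu I+Z_{(t-1)}Z_{(t-1)}^\top$, so its inverse is $\succeq U_{t-1}$. Fact 5.3(2) and $U_t[t,t]\le1/\mu$ now give $U_t-U_{t-1}\succeq b_tb_t^\top/\mu$. Sum from $U_0=0$.

Let $V_t^-$ be defined like $V_t$, on the columns $S_t$ but without row $t$. Fact 5.3(1) gives $V_t^--V_t\succeq w_tw_t^\top$, and Fact 5.3(2) gives $V_t^-\preceq V_{t-1}$. Sum from $V_0=I/\mu$. ∎

### 8.2 Proofs of the Privacy Lemmas

*Proof of Lemma 8.1.* The difference $c_t-c'_t$ equals $x_t$ for $t\le t_u$ and zero afterwards. We realize it by a short shift of the underlying Gaussian variables.

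Split $[t_u-1]$ into at most $h$ dyadic intervals. Fix one of them, $J$, with right endpoint $t^*$. Put
$$A=Z_{(t^*)}^\top Z_{(t^*)},\qquad F=\sum_\mu\sqrt\mu\,(\mu I+A)^{-1},\qquad\Delta^\mu=\mu^{3/4}(\mu I+A)^{-1}F^{-1}\mathbf e_u.$$
Shift $\theta^{J,\mu}$ by $\Delta^\mu$, and shift $\zeta^{J,\mu}$ by $-Z_{(t^*)}\Delta^\mu$. For $t\in J$ we have $S_t\supseteq S_{t^*}$, so $g_t^{J,\mu}$ shifts by exactly $\Delta^\mu$. Since $\sum_\mu\mu^{-1/4}\Delta^\mu=\mathbf e_u$, the noise $\nu_t$ shifts by $x_t$ on $J$ and is unchanged elsewhere.

After normalizing the variables to unit variance, the squared length of this shift is
$$\sum_\mu(\Delta^\mu)^\top(I+A/\mu)\Delta^\mu=F^{-1}[u,u].$$
To bound it, let $f(y)=\sum_\mu\sqrt\mu/(\mu+y)$, so that $F=f(A)$. For $y\le1$ we have $f(y)\ge1/2$. For $1\le y\le B$, some $\mu\in\mathcal M$ lies in $[y/2,2y]$, and so $yf(y)^2\ge2/9$. Thus $1/f(y)\le2+5yf(y)$ on the spectrum of $A$. By Lemma 7.3(3),
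$$F^{-1}[u,u]\le2+5(AF)[u,u]=2+5\sum_\mu\sqrt\mu\,z_u^\top U_{\mu,t^*}z_u\le2+40\tau\le3.$$

Divide these shifts by $\Gamma$, and also shift $\xi_{t_u}$ by $x_{t_u}/\sigma$. This realizes $c-c'$ with squared length at most $3h/\Gamma^2+1/\sigma^2\le1/\kappa^2$. Fact 5.1 completes the proof. ∎

*Proof of Lemma 8.2.* Different pairs $(J,\mu)$ contribute independent centered terms, and each $t$ lies in $h$ dyadic intervals. The quantity to bound is therefore
$$h\sum_\mu\mu^{-1/2}\sum_{t\in\mathcal H}\mathbb E(\phi_t-\phi'_t)^2.$$
We compare both $\phi_t$ and $\phi'_t$ with $\phi^\circ_t=\langle q'_t,g^\circ_t\rangle$, where $g_t^\circ$ is computed from $Z^\circ$. On heavy rows, $\omega_t\ge\omega'_t\ge1/\alpha$.

**Deleting the column.** For $t>t_u$ we have $\phi_t=\phi_t^\circ$. For $t=t_u$, the bound (4) applies to both terms, so $\mu^{-1/2}\,\mathbb E(\phi_t-\phi^\circ_t)^2\le2\alpha^2$.

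Now let $t<t_u$, and put $y^\circ=Z^\circ_{(t)}\theta+\zeta$. We have $\omega_t\phi_t=(Z_{(t)}g_t)[t]$, and similarly for $\phi_t^\circ$. Using (3) and the identity $U_t-U_t^\circ=-U_tz_uz_u^\top U_t^\circ$, we obtain
$$\omega_t(\phi_t-\phi^\circ_t)=\langle b_t,z_u\rangle\,\big(\theta_u-z_u^\top U_t^\circ y^\circ\big).$$
The last factor has variance $1+z_u^\top U^\circ_tz_u=1/(1-z_u^\top U_tz_u)$, which is at most $2$ by Lemma 7.3(3). Lemma 8.3 then gives
$$\sum_{t<t_u}\omega_t^2\,\mathbb E(\phi_t-\phi_t^\circ)^2\le2\mu\,z_u^\top U_{t_u-1}z_u.$$
Multiply by $\mu^{-1/2}$, sum over $\mu$, and apply Lemma 7.3(3) again. Including the step $t_u$, we get
$$\sum_\mu\mu^{-1/2}\sum_{t\in\mathcal H}\mathbb E(\phi_t-\phi^\circ_t)^2\le(16\tau+2p)\alpha^2\le3p\alpha^2.\tag{5}$$

**Changing the row weights.** In this paragraph, all quantities are computed from the feature matrix $Z'+\chi D$. Its rows are $\omega_t(\chi)q'_t$, with $\omega_t(\chi)\ge\omega_t'$. Differentiating the definition of $g_t$ gives
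$$\dot g_t=-V_t\big[D_{(t)}^\top(Z_{(t)}g_t+\zeta)+Z_{(t)}^\top D_{(t)}g_t\big].$$
Take the inner product with the last row of $Z_{(t)}$, and use $Z_{(t)}w_t=\mathbf e_t-b_t$. This gives
$$\omega_t(\chi)\dot\phi_t=-\langle D_{(t)}w_t,\ Z_{(t)}g_t+\zeta\rangle-\langle D_{(t)}^\top(\mathbf e_t-b_t),\ g_t\rangle.$$
By the covariance bounds following (3), the second moment of the right side is at most
$$2\mu\|Dw_t\|^2+2\|D^\top(\mathbf e_t-b_t)\|^2.$$

Lemma 8.3 gives $\sum_t\mu w_tw_t^\top\preceq I$ and $\sum_t(\mathbf e_t-b_t)(\mathbf e_t-b_t)^\top\preceq4I$. The sum over $t$ is thus at most $10\|D\|_F^2$. Integrating over $\chi$ and using (2),
$$\sum_\mu\mu^{-1/2}\sum_{t\in\mathcal H}\mathbb E(\phi^\circ_t-\phi'_t)^2\le20\alpha^2\|D\|_F^2\le\alpha^2.\tag{6}$$

By (5) and (6), the total is at most $2h(3p+1)\alpha^2\le8hp\alpha^2$. ∎

### 8.3 Completing the Analysis of a Stage

*Proof of Theorem 6.1(1) and (2).* Given any marks, $a_t-c_t$ is a centered Gaussian. By (4), its variance is at most $\sigma^2+\Gamma^2hp\alpha^2\le2\sigma^2$. With probability at least $1-\delta_0$, therefore,
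$$|a_t-c_t|\le(\Theta-2)\alpha\quad\text{for all }t.\tag{7}$$
This proves part (2).

For the plain stage, part (1) follows from Fact 5.1, because $\|x\|_2\le\alpha\le\sigma/\kappa$.

For the learning stage, condition on the test outcomes as above. By Lemma 8.2 and Gaussian concentration, with probability at least $1-\delta_0$ the restriction of $\Gamma(\nu-\nu')$ to $\mathcal H$ has norm at most $\Gamma\kappa\sqrt{8hp}\,\alpha\le\sigma/\kappa$. Apply Fact 5.1 to $\xi$, and combine with Lemma 8.1. On the heavy rows this gives
$$a\ \approx_{\varepsilon_0,\delta_0}\ c'+\Gamma\nu+\sigma\xi\ \approx_{\varepsilon_0,2\delta_0}\ a'.$$
The outputs on $\mathcal H$ are thus $(2\varepsilon_0,5\delta_0)$-indistinguishable.

On every other row, $|c_t|$ and $|c'_t|$ are at most $\alpha+1\le2\alpha$. By (7), each run outputs zero on all of these rows except with probability $\delta_0$. This adds at most $(1+e^{2\varepsilon_0})\delta_0\le3\delta_0$, so the full output sequences are $(2\varepsilon_0,8\delta_0)$-indistinguishable.

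Composing with Theorem 7.1 shows that the outputs and all test outcomes of the other items are jointly $(3\varepsilon_0,9\delta_0)$-indistinguishable. This proves part (1), including the finer form used in Section 6. The stage has $TH$ ticks and performs polynomially many operations in each. ∎

## 9 Lower Bounds

*Proof of Theorem 2.2.* Let $\ell=2+\log k$, and set
$$m=\Big\lfloor\min\big\{(\gamma/\ell)^2,\sqrt{k/10^5}\big\}\Big\rfloor,\qquad w=\Big\lfloor\big(k/(10^5m^2)\big)^{1/3}\Big\rfloor,\qquad N=mw.$$
Then $m,w\ge1$, $k\ge10^5m^2w^3$ and $N\le\sqrt k/316$. Also $N=\Omega((mk)^{1/3})$, which has the order claimed in the theorem.

**The streams.** Use $m$ groups of $w$ items. Independently for each $t\le k$, draw $\vartheta_t$ uniformly from $[-1,1]$. Then draw $z_{t,1},\dots,z_{t,m}$ independently from $P_{\vartheta_t}$, where
$$P_\vartheta(j)\propto e^{\vartheta j/w},\qquad j=0,\dots,w.$$
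At time $t$, the first $z_{t,i}$ items of group $i$ are present. There are no updates after time $k$, so $k(X)\le k$.

The rows within a group are indicators of prefixes. Dyadic decomposition gives each group factorization norm at most $\ell$. Concatenating the left factors and placing the right factors block-diagonally gives $\gamma_2(X)\le\sqrt m\,\ell\le\gamma$.

Clip the outputs to $[0,N]$ and divide by $N$, obtaining $a_t\in[0,1]$. Suppose that the clipped output has expected error at most $N/100$ at every step of every such stream. We derive a contradiction. This proves both assertions, since an error bounded by $N$ with mean above $N/100$ exceeds $N/200$ with probability at least $1/200$.

**Accuracy forces correlation.** We have $P_\vartheta(j)\ge1/(e(w+1))$. Hence the derivative of $\mathbb E_\vartheta[z/w]$, which equals $\mathrm{Var}_\vartheta(z/w)$, is at least $1/(12e)$. Let $\bar a_t(\vartheta)=\mathbb E[a_t\mid\vartheta_t=\vartheta]$. By accuracy,
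$$\bar a_t(1)-\bar a_t(-1)\ge\frac1{6e}-\frac1{50}\ge\frac1{25}.$$
Differentiating the density gives $\bar a_t'(\vartheta)=\frac1w\sum_i\mathrm{Cov}(a_t,z_{t,i}\mid\vartheta_t=\vartheta)$. Therefore
$$\sum_i\mathbb E\,\mathrm{Cov}(a_t,z_{t,i}\mid\vartheta_t)\ge w/50.$$

For $j\in[w]$, let $\varkappa_j(\vartheta)=\mathrm{Cov}_\vartheta(\mathbf 1[z\ge j],z)\in[0,w/4]$. Any function $f$ satisfies $\mathrm{Cov}_\vartheta(f(z),z)=\sum_j\varkappa_j(\vartheta)(f(j)-f(j-1))$. Define
$$\psi_{t,i,j}=\varkappa_j(\vartheta_t)\left(\frac{\mathbf 1[z_{t,i}=j]}{P_{\vartheta_t}(j)}-\frac{\mathbf 1[z_{t,i}=j-1]}{P_{\vartheta_t}(j-1)}\right).$$
Applying the identity to $f(j)=\mathbb E[a_t\mid\vartheta_t,z_{t,i}=j]$ and summing over $t$ gives
$$\sum_{i,j}\mathbb E\sum_{t\le k}a_t\psi_{t,i,j}\ge kw/50.\tag{8}$$

**Privacy limits correlation.** Fix $(i,j)$, and let $a'$ be the output when the $j$-th item of group $i$ is removed. The remaining stream determines $z_{t,i}$, except that it does not distinguish $j-1$ from $j$.

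Given that stream and all the $\vartheta_t$, the variables $\psi_{t,i,j}$ have mean zero. They are also independent of each other and of $a'$. Moreover,
$$\mathbb E\psi_{t,i,j}^2\le(w/4)^2\cdot2e(w+1)\le w^3,\qquad\mathbb E|\psi_{t,i,j}|\le w/2.$$
Thus $\mathbb E|\sum_ta'_t\psi_{t,i,j}|\le\sqrt{kw^3}$.

For fixed values of all $\vartheta_t$ and $z_{t,i}$, apply privacy to the test function $|\sum_ta_t\psi_{t,i,j}|$, which is bounded by $\sum_t|\psi_{t,i,j}|$. Averaging gives
$$\mathbb E\Big|\sum_ta_t\psi_{t,i,j}\Big|\le e\sqrt{kw^3}+\delta kw/2.$$
Sum over the $N$ items, and use (8) and $N\delta\le1/316$. We obtain $kw/55\le e\,mw\sqrt{kw^3}$. Hence $k\le(55e)^2m^2w^3<10^5m^2w^3$, a contradiction. ∎

*Proof of Proposition 2.3.* Give $N$ items the same uniformly random history $x\in\{0,1\}^k$, with no later updates. Then $k(X)\le k$ and $\gamma_2(X)\le1$.

By group privacy [BS16, Proposition 1.9], a $\rho$-zCDP mechanism is $\rho N^2$-zCDP for groups of $N$ items. The KL divergence of the output from its law on the empty stream is thus at most $\rho N^2\le k/8$. The same bound holds for the mutual information between $x$ and the output.

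If the expected error were always at most $N/8$, rounding would recover each bit of $x$ with probability at least $3/4$. By Fano's inequality, the mutual information would then be at least $k(\ln2-\frac14\ln4-\frac34\ln\frac43)>0.13k$, a contradiction. ∎

## 10 Conclusion

A private mechanism can learn useful noise correlations from the stream it is protecting, online and without distributional assumptions. The resulting error $\min\{\sqrt k,\gamma^{2/3}k^{1/3}\}$ is optimal up to polylogarithmic factors, for constant $\varepsilon$ and in the range of Theorem 2.2. Several questions remain.

**Triangle Counting.** We use that an item's history does not depend on the other items. For triangles, deleting an edge changes the sensitivity vectors of adjacent edges, and our analysis does not apply.

**Stronger Structure.** Our lower bound does not cover constant $\gamma$, or histories that lie within a few flips of a subspace of constant dimension. Such streams may admit much smaller error.

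**Adaptive Streams and Efficiency.** We assume a stream that is fixed in advance, and we use polynomial space. It is open whether the same error is possible for adaptively chosen streams, or with resources close to those of a fixed factorization.
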